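\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}

\title{Sharp rates of asymptotic comonotonicity for maximum processes\\ under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider random variables $(X_n,n\in\N)$ with continuous distribution functions, and let $M_n$ be the largest of the first $n$ of them. For fixed $k$, the copula of $(M_n,M_{n+k})$ is known to approach the comonotone copula if the variables are exchangeable, or independent with a continuous limit law. This paper determines what remains true when nothing is assumed about their dependence. We give a necessary and sufficient condition on the marginals for the convergence to hold under every dependence structure. Identically distributed variables always satisfy it. For them, the uniform distances $d_n$ between the copula of $(M_n,M_{n+1})$ and the comonotone copula obey $\sum_n d_n^2\le1$. The constant is optimal, and every nonnegative square summable sequence occurs as $(d_n)$ from some index on. Finally, the supremum of $\sum_{n\le N}(1-\tau(M_n,M_{n+1}))$ over identically distributed sequences, where $\tau$ is Kendall's tau, is shown to be asymptotic to $\frac{4\sqrt2}{3}\sqrt N$.
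\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be random variables observed one after another, such as successive loads on a structure or successive claims in a portfolio. Their maximum process is
\begin{equation*}
M_n=\max(X_1,\dots,X_n),\qquad n\in\N.
\end{equation*}
The law of each observation is often much better known than the dependence between observations. We ask what the marginal laws alone imply about the dependence between $M_n$ and $M_{n+k}$ for large $n$.

The question comes from the work of Baz and Pellerey~\cite{BP} on the copula $C_{n,n+k}$ of this pair. For fixed $k$, they prove that $C_{n,n+k}(u,v)\to\min(u,v)$ as $n\to\infty$ in three settings: independent variables converging in distribution to a continuous law, exchangeable sequences, and identically distributed Archimedean sequences (Propositions 3.8--3.10 in~\cite{BP}). In the exchangeable case, the uniform distance $d_{n,n+k}$ between the two copulas is at most $k/(n+k)$. The first two results are obtained by showing that the maximum is rarely updated. Under general dependence this is false, see Example~\ref{ex:updates}.

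A related line of research treats the maximum of arbitrarily dependent variables at a single time. Lai and Robbins~\cite{LR} found the stochastically largest maximum compatible with given marginals. Recent sharp bounds for maxima and other order statistics can be found in~\cite{LSW}, and limit laws for normalized maxima of dependent, identically distributed variables in~\cite{HHN}. These results concern the one-dimensional distributions of the maximum process, which do not determine its copulas.

There is also a link with competing maxima in statistical physics~\cite{BKL,BKR}. One runs two independent copies of a maximum process and observes which of them is ahead. The lead changes between times $n$ and $n+1$ with probability $(1-\tau_{n,n+1})/2$, where $\tau_{n,n+1}$ is Kendall's tau of $(M_n,M_{n+1})$. The expected number of lead changes in $N$ steps grows as $\frac12\log N$ for independent and identically distributed variables, and it is found in~\cite{BKR} to grow as $\frac1\pi\log N$ for symmetric random walks.

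In contrast with~\cite{BP}, we put no restriction on the dependence of the initial sequence. There are three main results.
\begin{itemize}
\item Proposition~\ref{prop:criterion} characterizes the sequences of marginals for which $d_{n,n+k}\to0$, for all fixed $k$, under every dependence structure. As a consequence, the three convergence results recalled above hold without independence, exchangeability or the Archimedean assumption.
\item Every identically distributed sequence satisfies $\sum_n d_{n,n+1}^2\le1$ (Proposition~\ref{prop:upper}). Conversely, if $w_n\ge0$ and $\|w\|_2+5\|w\|_\infty\le1$, then some identically distributed sequence has $d_{n,n+1}=w_n$ for every $n$ (Proposition~\ref{prop:realize}).
\item Over identically distributed sequences, the supremum of the expected number of lead changes in $N$ steps is $\bigl(\frac{2\sqrt2}{3}+o(1)\bigr)\sqrt N$ (Proposition~\ref{prop:kendall}).
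\end{itemize}
Thus the dependence assumptions in~\cite{BP} are not needed for the comonotone limit, but the rate $k/(n+k)$ does not survive their removal. We are not aware of earlier bounds on these quantities under arbitrary dependence. The lower bounds in the last two results come from one explicit construction, in which each observation is a rotation of the rank of the current maximum.

All the variables $X_n$ in this paper have continuous distribution functions, and this will not be repeated in each statement.

\section{Preliminaries}

We write $F_n$ and $G_n$ for the distribution functions of $X_n$ and $M_n$, with the value $1$ at $+\infty$. Inverses are given by $G^{-1}(u)=\inf\{y:G(y)\ge u\}$ for $u\in(0,1)$, and $t_+=\max(t,0)$. For a sequence $w$, we put $\|w\|_2^2=\sum_nw_n^2$ and $\|w\|_\infty=\sup_n|w_n|$.

An atom of $M_n$ would be an atom of some $X_i$, so $G_n$ is continuous and the rank $U_n=G_n(M_n)$ is standard uniform. For every $y$,
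\begin{equation}\label{eq:events}
\{M_n\le y\}=\{U_n\le G_n(y)\}\quad\text{almost surely},
\end{equation}
because the first event is contained in the second and they have the same probability. For $n<m$, the copula $C_{n,m}$ of $(M_n,M_m)$ is the distribution function of $(U_n,U_m)$. It lies below the comonotone copula $\min(u,v)$, and we set
\begin{equation*}
d_{n,m}=\max_{u,v\in[0,1]}\bigl(\min(u,v)-C_{n,m}(u,v)\bigr).
\end{equation*}
Our second measure of dependence is the following.

\begin{definition}[\cite{Nelsen}]
Let $(Y,Z)$ have continuous marginals and let $(Y',Z')$ be an independent copy. Kendall's tau of $(Y,Z)$ is
\begin{equation*}
\tau(Y,Z)=P\bigl((Y-Y')(Z-Z')>0\bigr)-P\bigl((Y-Y')(Z-Z')<0\bigr).
\end{equation*}
\end{definition}

Kendall's tau depends only on the copula, is continuous under pointwise convergence of copulas, and equals $1$ for the comonotone copula (Section 5.1 in~\cite{Nelsen}). We put $\tau_{n,m}=\tau(M_n,M_m)$ and mark an independent copy of the whole process with primes. Ties have probability zero, so
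\begin{equation}\label{eq:tau}
1-\tau_{n,m}=4P(M_n<M_n',\ M_m>M_m').
\end{equation}

Suppose that all the $X_n$ have the same distribution function $F$. Then $F^{-1}$ is strictly increasing and $X_n=F^{-1}(F(X_n))$ almost surely, so passing from $X_n$ to $F(X_n)$ does not change any $C_{n,m}$. In proofs about identically distributed sequences we may therefore take the marginals to be standard uniform.

\section{The maximum process under arbitrary dependence}

The estimates in~\cite{BP} rest on the inequality $d_{n,m}\le P(M_m>M_n)$. For dependent variables, the right-hand side need not become small.

\begin{example}\label{ex:updates}
Let $U$ be standard uniform, let $0=s_1<s_2<\dots<\varepsilon<1$, and let $X_n$ be the fractional part of $U+s_n$. Each $X_n$ is standard uniform, and on $\{U<1-\varepsilon\}$ the maximum is updated at every step.
\end{example}

We refine that inequality by counting only the updates that cross a given level. For $n<m$, define
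\begin{equation*}
J_{n,m}(y)=P(M_n\le y<M_m)=G_n(y)-G_m(y),\qquad \|J_{n,m}\|=\sup_{y}J_{n,m}(y).
\end{equation*}

\begin{proposition}\label{prop:basic}
For any sequence $(X_n,n\in\N)$ and any $n<m$,
\begin{equation*}
d_{n,m}\le\|J_{n,m}\|\qquad\text{and}\qquad 1-\tau_{n,m}\le4\int_0^1J_{n,m}\bigl(G_n^{-1}(u)\bigr)\,du.
\end{equation*}
\end{proposition}

\begin{proof}
Let $u,v\in(0,1)$ and $t=\min(u,v)$. Put $a=G_n^{-1}(t)$ and $b=G_m^{-1}(t)$, so that $a\le b$. Then
\[
\min(u,v)-C_{n,m}(u,v)\le t-C_{n,m}(t,t)=P(M_n\le a,\ M_m>b)\le J_{n,m}(a).
\]
For the second inequality, the event in~\eqref{eq:tau} implies $M_n<M_n'<M_m$, since $M_n'\le M_m'$. It remains to condition on $M_n'$, which has the law of $G_n^{-1}(U)$ with $U$ standard uniform.
\end{proof}

\subsection{Sequences with prescribed marginals}

The only obstacle to a comonotone limit turns out to be mass accumulating immediately to the left of a level that the maximum is not forced to exceed.

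\begin{definition}
A point $x\in(-\infty,+\infty]$ is critical for the sequence $(F_n,n\in\N)$ if
\begin{equation}\label{eq:critical}
\inf_{n}F_n(x)>0\qquad\text{and}\qquad\inf_{y<x}\ \limsup_{n\to\infty}\bigl(F_n(x)-F_n(y)\bigr)>0.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:criterion}
Let $(F_n,n\in\N)$ be continuous distribution functions.
\begin{itemize}
\item[(a)] If there is no critical point, every sequence $(X_n,n\in\N)$ with these marginals satisfies $\lim_n d_{n,n+k}=0$ for every fixed $k\in\N$.
\item[(b)] If there is a critical point, some sequence with these marginals satisfies $\limsup_n d_{n,n+1}>0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose that $d_{n,n+k}$ does not tend to zero. By Proposition~\ref{prop:basic}, there are $\delta>0$, times $n_j\to\infty$ and real numbers $y_j$ such that $J_{n_j,n_j+k}(y_j)\ge\delta$. After passing to a subsequence, $y_j\to x\in[-\infty,+\infty]$, and either all $y_j\ge x$ or all $y_j<x$. Since $F_1(y_j)\ge\delta$, we have $x>-\infty$.

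The function $G_\infty(y)=\lim_nG_n(y)=P(\sup_nX_n\le y)$ is right continuous on $\mathbb{R}$. If all $y_j\ge x$, then $x$ is finite and, for every $z>x$,
\[
\delta\le\lim_{j\to\infty}\bigl(G_{n_j}(z)-G_{n_j+k}(x)\bigr)=G_\infty(z)-G_\infty(x),
\]
which is impossible. Hence all $y_j<x$.

For each $n$ and large $j$ we have $F_n(x)\ge G_{n_j}(y_j)\ge\delta$. Now fix $y<x$ and take $j$ so large that $y_j>y$. If the maximum crosses $y_j$ between times $n_j$ and $n_j+k$, then either it also crosses $x$, or one of the $k$ new observations lies in $(y,x]$. Therefore
\[
\delta\le J_{n_j,n_j+k}(x)+\sum_{i=1}^k\bigl(F_{n_j+i}(x)-F_{n_j+i}(y)\bigr).
\]
The first term tends to zero because $G_n(x)$ converges. Thus $\limsup_n(F_n(x)-F_n(y))\ge\delta/k$, and $x$ is critical.

(b) Let $x$ be critical and choose $a>0$ such that $2a$ is smaller than both infima in~\eqref{eq:critical}. Put
\[
\alpha_n=F_n^{-1}(a),\qquad\beta_n=F_n^{-1}\bigl(F_n(x)-a\bigr).
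\]
Then $\alpha_n\le\beta_n<x$. For each $y<x$, the inequality $F_n(y)<F_n(x)-a$, and hence $y<\beta_n$, holds infinitely often. It follows that the set $R=\{n:\beta_n\ge\beta_i\text{ for all }i\le n\}$ is infinite and that $\beta_n\to x$ along $R$.

Take an event $E$ of probability $a$ and independent standard uniform variables $\xi_1,\xi_2,\dots$, independent of $E$. We define $X_n=F_n^{-1}(V_n)$ recursively, with $V_n$ standard uniform. Given a finite partition of the sample space determined by $E,\xi_1,\dots,\xi_{n-1}$, and a partition of $(0,1)$ into Borel sets of the same respective measures, we can use $\xi_n$ to make $V_n$ conditionally uniform on the corresponding set. We do so in one of two ways.
\begin{itemize}
\item At an ordinary time $n$, we let $V_n\in(0,a)$ on $E$. Then $X_n\le\alpha_n$ on $E$.
\item At a special time $n\ge2$, we split $E$ into events $E^-$ and $E^+$ of probability $a/2$, according to whether $M_{n-1}$ is below or above a median of its conditional law given $E$. We let $V_n\in(F_n(x)-a/2,F_n(x))$ on $E^-$ and $V_n\in(0,a/2)$ on $E^+$. Then $\beta_n<X_n<x$ on $E^-$, and $X_n\le\alpha_n$ on $E^+$.
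\end{itemize}
In both cases $X_n<x$ on $E$. The time $n_0=1$ is ordinary. Once the sequence is defined up to time $n_{j-1}$, we can choose $n_j\in R$ with $n_j>n_{j-1}$ and
\[
P\bigl(E\cap\{M_{n_{j-1}}>\beta_{n_j}\}\bigr)\le a/4.
\]
We declare $n_j$ special and all times strictly between $n_{j-1}$ and $n_j$ ordinary.

Consider the splitting made at time $n_j$, and let $D=E^+\cap\{M_{n_{j-1}}\le\beta_{n_j}\}$, so that $P(D)\ge a/4$. On $D$ we have $X_i\le\alpha_i\le\beta_{n_j}$ for $n_{j-1}<i\le n_j$, and thus $M_{n_j}\le\beta_{n_j}$. On $E^-$ we have $M_{n_j}>\beta_{n_j}$. So a copy of the process in $E^-$ overtakes a copy in $D$ at time $n_j$, and~\eqref{eq:tau} gives
\[
1-\tau_{n_j-1,n_j}\ge4P(E^-)P(D)\ge a^2/2
\]
for every $j\ge1$. By the continuity of Kendall's tau, $d_{n,n+1}$ does not tend to zero.
\end{proof}

If $F_n$ converges to a continuous distribution function $F$, the second infimum in~\eqref{eq:critical} is $\inf_{y<x}(F(x)-F(y))=0$. This removes the independence assumption from Proposition 3.8 in~\cite{BP}.

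\begin{corollary}
Let $(X_n,n\in\N)$ converge in distribution to a continuous law. Then, whatever its dependence structure, $C_{n,n+k}(u,v)\to\min(u,v)$ uniformly as $n\to\infty$, for every fixed $k\in\N$.
\end{corollary}

A critical point does not rule out the convergence for a particular dependence structure.

\begin{example}
Let $F_n(y)=y^n$ on $[0,1]$. For independent variables, Proposition 3.2 in~\cite{BP} gives $C_{n,n+1}(u,v)=\min(uv^{2/(n+2)},v)$, which tends to $\min(u,v)$. However, $x=1$ is critical, so the convergence fails for another sequence with the same marginals.
\end{example}

\subsection{Rates for identically distributed random variables}

We now turn to the speed of convergence. For standard uniform marginals we have $G_n(y)\le y$ on $[0,1]$, and we define
\begin{equation*}
S_n=\int_0^1\bigl(y-G_n(y)\bigr)\,dy=\mathrm{E}[M_n]-\frac12.
\end{equation*}
The numbers $S_n$ lie in $[0,1/2)$ and increase to a limit $S_\infty\le1/2$. The next proof shows that every departure from comonotonicity forces an increase of $S_n$.

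\begin{proposition}\label{prop:upper}
Let $(X_n,n\in\N)$ be identically distributed, with arbitrary dependence. Then, for any times $n_1<n_2<\dots$ and any $k\in\N$,
\begin{equation*}
\sum_{j=1}^\infty\frac{d_{n_j,n_{j+1}}^2}{n_{j+1}-n_j}\le1\qquad\text{and}\qquad\sum_{n=1}^\infty d_{n,n+k}^2\le k^2.
\end{equation*}
\end{proposition}

\begin{proof}
Take the marginals uniform. For $n<m$ and real $y\le z$,
\begin{equation}\label{eq:slope}
J_{n,m}(y)-J_{n,m}(z)\le P(M_n\le y<M_m\le z)\le\sum_{i=n+1}^mP(y<X_i\le z)\le(m-n)(z-y).
\end{equation}
Hence the region under the graph of $J_{n,m}$ contains a triangle of height $J_{n,m}(y)$ and base $J_{n,m}(y)/(m-n)$. The area of that region is $S_m-S_n$. Together with Proposition~\ref{prop:basic}, this gives
\begin{equation}\label{eq:energy}
d_{n,m}^2\le\|J_{n,m}\|^2\le2(m-n)(S_m-S_n).
\end{equation}
The first inequality follows by telescoping. The second follows by applying the first to each of the $k$ residue classes modulo $k$.
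\end{proof}

To show that these bounds are sharp, we build sequences in which the lowest values of the current maximum jump just ahead of the others. Let $0=x_0\le x_1\le x_2\le\dots$ and $w_n\ge0$, and let $X_1$ be standard uniform. Once $X_1,\dots,X_n$ are defined, we say that step $n$ is \emph{admissible} if
\begin{equation*}
x_n+w_n\le1\qquad\text{and}\qquad G_n(x_n)\ge w_n,
\end{equation*}
and in that case we set
\begin{equation}\label{eq:rotation}
X_{n+1}=\begin{cases}
U_n+x_n&\text{if }U_n\le w_n,\\
U_n-w_n&\text{if }w_n<U_n\le x_n+w_n,\\
U_n&\text{if }U_n>x_n+w_n.
\end{cases}
\end{equation}
The pair $(U_n,X_{n+1})$ is a shuffle of Min in the sense of~\cite{MST}, and rotations of one uniform variable are used in Example 3.2 of~\cite{BP}. Here the rotation acts on the rank of the current maximum, which is recomputed at every step. The repeated replacement of the lowest values resembles the Bak--Sneppen model~\cite{BS}, although no result on that model is used.

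\begin{proposition}\label{prop:construction}
Suppose that steps $1,\dots,n$ are admissible. Then $X_1,\dots,X_{n+1}$ are standard uniform. Almost surely, $M_{n+1}=U_n+x_n$ if $U_n\le w_n$, and $M_{n+1}=M_n$ otherwise. Moreover,
\begin{align}
G_{n+1}(y)&=\bigl(G_n(y)-w_n\bigr)_+&&\text{for }y\le x_n,\label{eq:behind}\\
G_{n+1}(y)&=y-\sum_{i\le n}(x_i+w_i-y)_+&&\text{for }x_n\le y\le1,\label{eq:ahead}\\
1-\tau_{n,n+1}&\ge4\int_{x_n}^{x_n+w_n}\bigl(G_n(y)-w_n\bigr)\,dy.\label{eq:overtake}
\end{align}
\end{proposition}

\begin{proof}
The map in~\eqref{eq:rotation} preserves Lebesgue measure on $[0,1]$, so the new variable is uniform at each step. If $U_n>w_n$, then $X_{n+1}\le U_n=G_n(M_n)\le M_n$. If $U_n\le w_n$, then $U_n\le G_n(x_n)$, so by~\eqref{eq:events} almost surely $M_n\le x_n<X_{n+1}$. This proves the description of $M_{n+1}$.

It follows that $J_{n,n+1}(y)$ equals $\min(G_n(y),w_n)$ for $y\le x_n$, and $(x_n+w_n-y)_+$ for $y\ge x_n$. The first formula gives~\eqref{eq:behind}. Summing the second over steps $1,\dots,n$ gives~\eqref{eq:ahead}, since the $x_i$ are nondecreasing.

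Finally, the event $\{U_n\le w_n<U_n',\ M_n'<U_n+x_n\}$ implies the event in~\eqref{eq:tau} with $m=n+1$. Its conditional probability given $U_n=t\le w_n$ is $G_n(x_n+t)-w_n$, which yields~\eqref{eq:overtake}.
\end{proof}

Formula~\eqref{eq:ahead} also holds for $n=0$. We can now prescribe the distances exactly.

\begin{proposition}\label{prop:realize}
Let $h>0$, and let $0\le w_n\le h$ for all $n$, with $\|w\|_2\le1-5h$. Then there is a sequence of standard uniform variables such that, for all $n<m$,
\begin{equation*}
d_{n,m}=w_n+\dots+w_{m-1}\qquad\text{whenever this sum is at most }h.
\end{equation*}
In particular, $d_{n,n+1}=w_n$ for all $n$. The same sequence satisfies $1-\tau_{n,n+1}\ge4hw_n$.
\end{proposition}

\begin{proof}
Use~\eqref{eq:rotation} with the recursive choice $x_n=G_n^{-1}(2h)$. These numbers are nondecreasing, and $G_n(x_n)=2h\ge w_n$. We check by induction that $x_n+w_n\le1$.

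Assume that the steps before $n$ are admissible. Given $y\in(0,x_n]$, choose $p\le n$ with $x_{p-1}<y\le x_p$. Then $G_p(y)\le2h$, and~\eqref{eq:ahead} gives
\[
y=G_p(y)+\sum_{i<p}(x_i+w_i-y)_+\le2h+\sum_{i<n}(x_i+w_i-y)_+\ind_{\{y>x_i\}}.
\]
Integrating over $(0,x_n]$, we obtain $x_n^2\le4hx_n+\|w\|_2^2$. Therefore
\[
x_n\le2h+\sqrt{4h^2+\|w\|_2^2}\le4h+\|w\|_2\le1-h,
\]
and step $n$ is admissible.

Now let $W=w_n+\dots+w_{m-1}\le h$. We have $d_{n,m}\le\|J_{n,m}\|\le P(M_m>M_n)\le W$. For the reverse inequality, assume $W>0$ and put $y=G_n^{-1}(W)\le x_n$. Iterating~\eqref{eq:behind} gives
\[
G_m(y)=0,\qquad G_m(x_n)=2h-W\ge W.
\]
By the first identity, on $\{U_n\le W\}=\{M_n\le y\}$ the maximum is almost surely updated between times $n$ and $m$. Every such update takes it above $x_n$. By the second identity and~\eqref{eq:events}, we then have $U_m>W$ almost surely. So $C_{n,m}(W,W)=0$ and $d_{n,m}\ge W$.

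The last assertion follows from~\eqref{eq:overtake}, where the integrand is at least $2h-w_n\ge h$.
\end{proof}

\begin{corollary}\label{cor:rates}
The constants in Proposition~\ref{prop:upper} are optimal, the second one for every $k$. Moreover, given numbers $\varepsilon_n\ge0$, there is an identically distributed sequence with $d_{n,n+1}=\varepsilon_n$ for all large $n$ if and only if $\sum_n\varepsilon_n^2<\infty$.
\end{corollary}

\begin{proof}
Fix $h\in(0,1/5)$ and $N\ge k^2/h^2$. Take $w_n=(1-5h)/\sqrt N$ for $n\le N$ and $w_n=0$ afterwards. Proposition~\ref{prop:realize} gives
\[
\sum_nd_{n,n+k}^2\ge\frac{N-k+1}{N}(1-5h)^2k^2.
\]
Let $N\to\infty$ and then $h\to0$. The case $k=1$ also covers the first constant, with $n_j=j$.

In the second assertion, necessity is Proposition~\ref{prop:upper}. For sufficiency, take $h=1/10$ and obtain $w$ from $(\varepsilon_n)$ by replacing sufficiently many initial terms with zeros.
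\end{proof}

For instance, $d_{n,n+1}$ can be eventually equal to $1/(\sqrt n\log n)$, but not to $1/\sqrt{n\log n}$.

For exchangeable sequences, $d_{n,n+k_n}\to0$ whenever $k_n=o(n)$, by Proposition 3.9 in~\cite{BP}. The next result gives the exact range of lags when only a common distribution is assumed.

\begin{corollary}
Let $(k_n,n\in\N)$ be positive integers.
\begin{itemize}
\item[(a)] $d_{n,n+k_n}\to0$ for every identically distributed sequence if and only if $(k_n)$ is bounded.
\item[(b)] $\frac1N\sum_{n=1}^Nd_{n,n+k_N}\to0$ for every identically distributed sequence if and only if $k_N=O(\sqrt N)$.
\end{itemize}
\end{corollary}

\begin{proof}
Both counterexamples use Proposition~\ref{prop:realize} with $h=1/10$, and with $w_i=0$ unless otherwise stated.

(a) By~\eqref{eq:energy}, $d_{n,n+k_n}^2\le2k_n(S_\infty-S_n)$, which proves sufficiency. If $(k_n)$ is unbounded, choose times $n_j$ such that $\kappa_j=k_{n_j}\ge2^j$ and $n_{j+1}\ge n_j+\kappa_j$. Let $w_i=h/\kappa_j$ for $n_j\le i<n_j+\kappa_j$. Then $\|w\|_2\le h$, and $d_{n_j,n_j+\kappa_j}=h$ for all $j$.

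(b) By~\eqref{eq:energy}, $\sum_{n\ge p}d_{n,n+k}^2\le2k^2(S_\infty-S_p)$ for all $p$ and $k$. The Cauchy--Schwarz inequality gives
\[
\frac1N\sum_{n=1}^Nd_{n,n+k_N}\le\frac pN+\frac{k_N}{\sqrt N}\sqrt{2(S_\infty-S_p)}.
\]
Sufficiency follows by letting $N\to\infty$ and then $p\to\infty$. If $k_N/\sqrt N$ is unbounded, choose $N_j$ such that $\kappa_j=k_{N_j}\ge2^j\sqrt{N_j}$ and $N_{j+1}\ge2(N_j+\kappa_j)$. Let $w_i=h/\kappa_j$ for $N_j/2<i<N_j+\kappa_j$. Then $\|w\|_2^2\le h^2\sum_j(4^{-j}+2^{-j})\le2h^2$, and $d_{n,n+\kappa_j}=h$ for $N_j/2<n\le N_j$. The average is thus at least $h/2$ for $N=N_j$.
\end{proof}

\subsection{Asymptotic results for Kendall's tau}

Define
\begin{equation*}
T_N=\sup\sum_{n=1}^N(1-\tau_{n,n+1}),
\end{equation*}
where the supremum is over all identically distributed sequences. Then $T_N/2$ is the supremum of the expected number of lead changes between two independent copies of the maximum process in $N$ steps.

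Proposition~\ref{prop:basic} and~\eqref{eq:energy} give $T_N\le4\sqrt N$, but this constant is not sharp. Informally, a short jump of the maximum overtakes a substantial mass only if that mass is concentrated, and concentrating it already uses up part of the possible increase of $S_n$. The following inequality quantifies this.

\begin{proposition}\label{prop:area}
Let $G,H:[0,1]\to[0,1]$ be continuous and nondecreasing, with $H(z)\le G(z)\le z$, and put
\begin{equation*}
A(u)=\int_0^1\bigl(G(z)-u\bigr)\ind_{\{H(z)<u<G(z)\}}\,dz.
\end{equation*}
Then
\begin{equation*}
\left(\int_0^1\sqrt{A(u)}\,du\right)^2\le\frac89\int_0^1\bigl(z-H(z)\bigr)\,dz\int_0^1\bigl(G(z)-H(z)\bigr)\,dz.
\end{equation*}
\end{proposition}

\begin{proof}
To an open interval $I=(a,b)$ we attach a weight and a triangle,
\[
\omega_I(u)=\sqrt{(b-a)(b-u)}\quad(u\in I),\qquad\Delta_I=\{(u,t)\in I\times I:u<t\},
\]
with $\omega_I=0$ outside $I$. Empty intervals are allowed. Writing $|\cdot|$ for area, we have
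\[
\int\omega_I=\frac23(b-a)^2=\frac43|\Delta_I|.
\]
Also, $\omega_I\le\omega_{I'}$ if $I\subseteq I'$, and $\Delta_I\cap\Delta_{I'}=\Delta_{I\cap I'}$ for all $I,I'$.

Let $I(z)=(H(z),G(z))$ and $\omega=\sup_{z\in[0,1]}\omega_{I(z)}$. By continuity, the supremum can be restricted to rational $z$. We claim that
\begin{equation}\label{eq:weight}
\int_0^1\omega(u)\,du\le\frac43\int_0^1\bigl(z-H(z)\bigr)\,dz.
\end{equation}
Take $z_1<\dots<z_m$ and write $I_j=I(z_j)$. Both endpoints of $I_j$ are nondecreasing in $j$, so $I_i\cap I_j\subseteq I_{j-1}\cap I_j$ for $i<j$. Hence, for $j\ge2$,
\[
\int\Bigl(\max_{i\le j}\omega_{I_i}-\max_{i<j}\omega_{I_i}\Bigr)\le\int\bigl(\omega_{I_j}-\omega_{I_{j-1}\cap I_j}\bigr)=\frac43\Bigl|\Delta_{I_j}\setminus\bigcup_{i<j}\Delta_{I_i}\Bigr|.
\]
Summing over $j$ gives $\int\max_j\omega_{I_j}\le\frac43|\bigcup_j\Delta_{I_j}|$. If $(u,t)\in\Delta_{I(z)}$, then $t<G(z)\le z$, and so $H(t)\le H(z)<u<t$. All the triangles therefore lie in $\{(u,t)\in[0,1]^2:H(t)<u<t\}$, which has area $\int_0^1(t-H(t))\,dt$. Monotone convergence now proves~\eqref{eq:weight}.

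The function $A$ vanishes wherever $\omega$ does. By Fubini's theorem,
\begin{equation}\label{eq:dual}
\int_{\{\omega>0\}}\frac{A(u)}{\omega(u)}\,du\le\int_0^1\int_{I(z)}\frac{G(z)-u}{\omega_{I(z)}(u)}\,du\,dz=\frac23\int_0^1\bigl(G(z)-H(z)\bigr)\,dz.
\end{equation}
By the Cauchy--Schwarz inequality, $(\int\sqrt A)^2$ is at most the product of the left-hand sides of~\eqref{eq:weight} and~\eqref{eq:dual}.
\end{proof}

\begin{proposition}\label{prop:kendall}
The supremum $T_N$ over identically distributed sequences satisfies
\begin{equation*}
T_N\le\frac{4\sqrt2}{3}\sqrt N+O\bigl(N^{3/8}\bigr)\qquad\text{and}\qquad\lim_{N\to\infty}\frac{T_N}{\sqrt N}=\frac{4\sqrt2}{3}.
\end{equation*}
\end{proposition}

\begin{proof}
We begin with the upper bound. Take any sequence with uniform marginals and write
\[
J_n=J_{n,n+1},\qquad q_n=G_n^{-1},\qquad f_n(u)=J_n(q_n(u)).
\]
By Proposition~\ref{prop:basic}, it suffices to estimate $\Sigma=\sum_{n\le N}\int_0^1f_n(u)\,du$.

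Fix $\varepsilon>0$ and $L\in\N$. By~\eqref{eq:energy}, $\sum_n\|J_n\|^2\le1$, so the indices with $\|J_n\|>\varepsilon$ contribute at most $1/\varepsilon$ to $\Sigma$. Divide $\{1,\dots,N\}$ into the blocks
\[
\Bigl\{n\le N:\frac{l-1}{2L}\le S_n<\frac{l}{2L}\Bigr\},\qquad l=1,\dots,L.
\]
Each nonempty block consists of consecutive integers. Since $f_n\le1$, the last indices of the blocks contribute at most $L$ in total.

Suppose that block $l$ is $\{p,\dots,r\}$. Let $B=\{n:p\le n<r,\ \|J_n\|\le\varepsilon\}$ be the set of its remaining indices, and let $N_l$ be their number. Fix $u\in(0,1)$. For $n\in B$ we have $f_n(u)\le\varepsilon$, so~\eqref{eq:slope} gives
\[
f_n(u)^2\le2\int_{q_n(u)}^{q_n(u)+\varepsilon}J_n(z)\,dz.
\]
In this integral, $G_n(z)\ge u$ and $z\le q_r(u)+\varepsilon$. Consequently,
\[
\sum_{n\in B}f_n(u)^2\le2\int_0^{q_r(u)+\varepsilon}K(z)\,dz,\qquad\text{where }K(z)=\sum_{n\in B:\ G_n(z)\ge u}J_n(z).
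\]
If the sum defining $K(z)$ is nonempty and $m$ is its largest index, then $G_{m+1}(z)\ge G_m(z)-\varepsilon\ge u-\varepsilon$, and telescoping gives $K(z)\le G_p(z)-G_{m+1}(z)$. Thus, in all cases,
\[
K(z)\le\bigl(G_p(z)-u\bigr)_++\varepsilon\qquad\text{and}\qquad K(z)\le1.
\]
We use the first bound for $z<q_r(u)$, which is equivalent to $G_r(z)<u$, and the second bound on the remaining interval of length $\varepsilon$. This yields
\[
\sum_{n\in B}f_n(u)^2\le2A(u)+4\varepsilon,
\]
where $A$ is the function in Proposition~\ref{prop:area} for $G=G_p$ and $H=G_r$. That proposition gives
\[
\left(\int_0^1\sqrt{2A(u)}\,du\right)^2\le\frac{16}{9}S_r(S_r-S_p)\le\frac{4l}{9L^2}.
\]
By the Cauchy--Schwarz inequality in $n$,
\[
\sum_{n\in B}\int_0^1f_n(u)\,du\le\sqrt{N_l}\int_0^1\sqrt{2A(u)+4\varepsilon}\,du\le\sqrt{N_l}\left(\frac{2\sqrt l}{3L}+2\sqrt\varepsilon\right).
\]
We sum over $l$, with $N_l=0$ for empty blocks, and apply the Cauchy--Schwarz inequality again. Since $\sum_lN_l\le N$ and $\sum_ll=L(L+1)/2$,
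\[
\Sigma\le\frac{\sqrt2}{3}\sqrt{N\Bigl(1+\frac1L\Bigr)}+2\sqrt{\varepsilon LN}+\frac1\varepsilon+L.
\]
The choice $L=\lceil N^{1/8}\rceil$ and $\varepsilon=L^{-3}$ proves the upper bound.

For the lower bound, fix $\theta\in(0,1)$ and $\eta\in(0,1/2)$. Call $n$ active if $\eta N\le n\le(1-\eta)N$, and use~\eqref{eq:rotation} with
\[
x_n=\min\Bigl(1,\frac nN\Bigr)^{1/4},\qquad
w_n=\begin{cases}\dfrac{\theta}{x_n\sqrt{2N}}&\text{if }n\text{ is active},\\[2mm]0&\text{otherwise}.\end{cases}
\]
Below, $N$ is large, and the implied constants depend only on $\theta$ and $\eta$. We have $w_n=O(N^{-1/2})$, so $x_n+w_n\le1$ for all $n$. In particular, inactive steps are admissible.

Let $n$ be active and assume that all earlier steps are admissible. Consider an index $i<n$ with $x_i+w_i>x_n$. It is active and satisfies $x_n-x_i=O(N^{-1/2})$, so
\[
w_i-w_n=\frac{\theta(x_n-x_i)}{x_ix_n\sqrt{2N}}\le\rho,
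\]
where $\rho=O(1/N)$ is positive and does not depend on $i$ or $n$. Moreover, concavity of the fourth root gives $x_n-x_i\ge(n-i)c_n$, with $c_n=1/(4Nx_n^3)$. For $t\in[0,1]$ and $y=x_n+(1-t)w_n$, we obtain
\[
\sum_{i<n}(x_i+w_i-y)_+\le\sum_{j\ge1}(tw_n+\rho-jc_n)_+\le\frac{(tw_n+\rho)^2}{2c_n}=\theta^2t^2x_n+O(N^{-1/2}).
\]
By~\eqref{eq:ahead},
\begin{equation}\label{eq:profile}
G_n\bigl(x_n+(1-t)w_n\bigr)\ge x_n(1-\theta^2t^2)-O(N^{-1/2}).
\end{equation}
For $t=1$, this shows that $G_n(x_n)\ge\eta^{1/4}(1-\theta^2)-O(N^{-1/2})\ge w_n$. So step $n$ is admissible, and by induction all steps are.

Inserting~\eqref{eq:profile} into~\eqref{eq:overtake}, we find for every active $n$ that
\[
1-\tau_{n,n+1}\ge4w_nx_n\Bigl(1-\frac{\theta^2}{3}\Bigr)-O\Bigl(\frac1N\Bigr)=\frac{2\sqrt2\,\theta(1-\theta^2/3)}{\sqrt N}-O\Bigl(\frac1N\Bigr).
\]
There are $(1-2\eta)N+O(1)$ active indices. Hence
\[
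\liminf_{N\to\infty}\frac{T_N}{\sqrt N}\ge2\sqrt2\,(1-2\eta)\,\theta\Bigl(1-\frac{\theta^2}{3}\Bigr),
\]
and the right-hand side tends to $4\sqrt2/3$ as $\eta\to0$ and $\theta\to1$.
\end{proof}

\begin{remark}
The sequences used in the lower bound depend on $N$, and this cannot be avoided. For a fixed identically distributed sequence, the numbers $1-\tau_{n,n+1}\le4\|J_{n,n+1}\|$ are square summable, so their sum up to $N$ is $o(\sqrt N)$. On the other hand, given any square summable $(\varepsilon_n)$, Proposition~\ref{prop:realize} provides a single sequence with $1-\tau_{n,n+1}\ge\varepsilon_n$ for all large $n$.
\end{remark}

\section{Conclusion and open problems}

We have shown that the marginals alone force the copula of $(M_n,M_{n+k})$ to become comonotone, for all fixed $k$, exactly when they have no critical point. For identically distributed variables, the possible rates for consecutive maxima are exactly the square summable ones. The supremum of the expected number of lead changes in $N$ steps is then asymptotic to $\frac{2\sqrt2}{3}\sqrt N$, against $\frac12\log N$ under independence.

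Several questions remain. For a nonnegative sequence $w$ to equal $(d_{n,n+1})$ at every index, with identically distributed variables, the condition $\|w\|_2\le1$ is necessary and $\|w\|_2+5\|w\|_\infty\le1$ is sufficient. We do not know the exact condition. Nor do we know the size of the second-order term of $T_N$, or the constant that replaces $4\sqrt2/3$ for Spearman's rho.

\begin{thebibliography}{9}

\bibitem{BS} P. Bak and K. Sneppen. Punctuated equilibrium and criticality in a simple model of evolution. \emph{Physical Review Letters}, 71:4083--4086, 1993.

\bibitem{BP} J. Baz and F. Pellerey. Dependence properties between marginals of discrete-time maximum processes. arXiv:2611.22599, 2026.

\bibitem{BKL} E. Ben-Naim, P. L. Krapivsky and N. W. Lemons. Scaling exponents for ordered maxima. \emph{Physical Review E}, 92:062139, 2015.

\bibitem{BKR} E. Ben-Naim, P. L. Krapivsky and J. Randon-Furling. Maxima of two random walks: universal statistics of lead changes. arXiv:1601.02051, 2016.

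\bibitem{HHN} K. Herrmann, M. Hofert and J. G. Ne\v{s}lehov\'a. Limiting behavior of maxima under dependence. arXiv:2405.02833, 2024.

\bibitem{LR} T. L. Lai and H. Robbins. Maximally dependent random variables. \emph{Proceedings of the National Academy of Sciences USA}, 73:286--288, 1976.

\bibitem{LSW} L. Lin, L. Sun and R. Wang. Optimal transport and risk measurement for order statistics. arXiv:2611.39372, 2026.

\bibitem{MST} P. Mikusi\'nski, H. Sherwood and M. D. Taylor. Shuffles of Min. \emph{Stochastica}, 13:61--74, 1992.

\bibitem{Nelsen} R. B. Nelsen. \emph{An Introduction to Copulas}. Springer, second edition, 2006.

\end{thebibliography}

\end{document}
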